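# Heap Codes for Distributed Multiplication of Very Tall Correlated Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately observe correlated matrices $\mathbf A,\mathbf B\in\mathbb F_q^{m\times l}$, and a receiver must compute $\mathbf A^{\intercal}\mathbf B$. We give codes whose cost depends on the difference $\mathbf B-\mathbf A$ rather than on the entropy of the matrices, provided that the height $m$ is exponential in the width $l$. If every row of $\mathbf B-\mathbf A$ lies in a set $E$ and $m\ge q^l/|E-E|$, then $\log|E-E|+3$ bits per row from each encoder suffice, with zero error. For Hamming balls, this is the optimal zero-error cost to first order as $q\to\infty$. For uniform $\mathbf A$ and independent row differences uniform on a symmetric set $E$, at the same heights, we determine the vanishing-error sum rate within a factor of $3/2$, up to a constant number of bits per row. For any source whose entries disagree in an expected fraction at most $p\le1/16$, and $m\ge q^l$, we achieve a sum rate of $O(ml\sqrt p\log(1/p))+2l^2$ field symbols. For elementwise doubly symmetric binary sources, where earlier codes for general products spend more than one bit per entry, the gain over Slepian–Wolf coding is therefore unbounded for tall enough matrices, uniformly in $l$.

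**Index Terms:** Distributed computation, distributed matrix multiplication, zero-error source coding, joint type, heaps of pieces.

## I. Introduction

When the two factors of a matrix product are stored at different nodes, computing the product requires communication. Tall matrices make this cost especially visible: the inputs have $ml$ entries each, while $\mathbf A^{\intercal}\mathbf B$ has only $l^2$. A small output does not by itself allow short messages, since independent uniform inputs must essentially be sent in full. Any substantial saving has to come from correlation.

Malak [1] studied this problem by combining non-linear maps of the sources with Körner–Marton coding, and obtained large gains for particular correlation patterns. The basic model remained far from settled. In that model the entry pairs $(a_{rj},b_{rj})$ are independent doubly symmetric binary sources (DSBS) with disagreement probability $p$. The converse is $2mlh(p)$ bits [1, Theorem 5], yet every achievable sum rate stated in [1] for general products exceeds $ml$ bits, however small $p$ is [1, Proposition 9]. Thus the receiver pays for at least one whole matrix.

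We show that this payment is unnecessary for sufficiently tall matrices of any width. The product does not depend on the order of the row pairs, and in a very tall matrix almost all the entropy lies in that order. The difficulty is that two encoders must forget the order separately, while the receiver must still pair every row of $\mathbf A$ with the right row of $\mathbf B$.

### A. Main Contributions of this Work

- **A zero-error code for bounded differences.** Each encoder keeps the relative order of two rows only if they are confusable. We prove that the two resulting *heaps* determine the multiset of row pairs. If all row differences lie in $E$ and $m\ge q^l/|E-E|$, a heap costs at most $\log|E-E|+3$ bits per row (Theorem 1).

- **Gains for every source with sparse differences.** If the expected fraction of disagreeing entries is at most $p\le 1/16$ and $m\ge q^l$, the sum rate is at most $17ml\sqrt p\log(1/p)+2l^2$ field symbols (Theorem 2). No independence between entries is assumed. For the elementwise DSBS model and $m\ge\max\{2^l,l/\sqrt p\}$, the multiplicative gap $5/(8h(p))$ of [1, Proposition 9] becomes $9/\sqrt p$ (Corollary 3).

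- **Converse results.** At the heights above, heap codes are optimal within a factor of $3/2$ for additive noise uniform on a symmetric set, and within one bit per entry for entrywise noise uniform on an interval. Both statements hold up to a constant number of bits per row. For Hamming balls over large fields, heap codes are first-order optimal among zero-error codes (Theorems 3 and 4, and Corollary 2).

Two questions remain open. Exponential height is necessary for recovering the multiset of row pairs at such rates (Proposition 2), but we do not prove that it is necessary for the product alone. For the DSBS model, our bounds that are uniform in $l$ do not match.

### B. Related Work and Connections to the State of the Art

*a) Unstructured coding for computing.* Slepian–Wolf coding [2] recovers both matrices at sum rate $H(\mathbf A,\mathbf B)$. Han and Kobayashi [3] determined, for full-support sources, which functions always require the entire Slepian–Wolf region. When the receiver knows one source, confusability graphs govern the zero-error problem [4], and Orlitsky and Roche [5] found the optimal vanishing-error rate. In that setting, the joint type and the inner product of full-support sources are as costly as the source itself [6], [7]. Kuzuoka and Watanabe [7] also found the rate for the joint type without full support.

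*b) Structured coding for computing.* Linear codes deliver the sum of two sources without revealing either [8], [3]. They can be combined with binning [9] and applied after embedding a function into an abelian group [10]. The schemes of [1] use quadratic embeddings. We use an embedding only to repair rows with atypically large differences.

*c) Coding without order.* Heaps of pieces, or elements of free partially commutative monoids, are due to Cartier and Foata [11] and Viennot [12]. Our count of heaps is the familiar estimate for sequences of independent sets in the local lemma literature [13]. Savari [14] studied their compression by one encoder, and Varshney and Goyal [15] studied the compression of multisets. Recovering the row correspondence between two correlated unordered tables is the database alignment problem [16].

*d) Distributed matrix multiplication.* Recent work treats the information complexity of two-party matrix multiplication [17] and approximate products of real matrices [18], both in models different from ours. The closest work is [1]. We do not use [1, Corollary 5], which asserts a sum rate of $2l^2$ symbols for independent uniform matrices with $m\ge l$ as $q\to\infty$. For $m>l$, that assertion conflicts with [1, Theorem 5] and with Theorem 3 below.

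*To our knowledge, the new step is to build heaps over the confusability graph, so that two separately formed heaps can be aligned with no errors. Exactness matters, because a fixed positive chance of misaligning one pair of matrices would ruin a long block of products.*

### C. Organization

Section II gives the model. Section III constructs the codes, Section IV proves the converses and optimality gaps, and Section V concludes.

**Notation.** Logarithms are to base 2, except for $\ln$. Rates are in bits per pair of matrices, and $h$ is the binary entropy function. We write $[m]=\{1,\dots,m\}$ and $Q=q^l$. The number of nonzero entries is denoted by $\mathrm{wt}$. For $E\subseteq\mathbb F_q^l$, let $E-E=\{\mathbf y-\mathbf y':\mathbf y,\mathbf y'\in E\}$. We call $E$ *symmetric* if $E=\mathbf c-E$ for some $\mathbf c$. Hamming balls are symmetric, and so is every set when $q$ is even.

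## II. System Model and Problem Statement

Let $\mathbf a_r$, $\mathbf b_r$ and $\mathbf y_r$ be the $r$-th rows of $\mathbf A$, $\mathbf B$ and $\mathbf Y=\mathbf B-\mathbf A$. The *joint type* is the multiset $T=\{(\mathbf a_r,\mathbf b_r):r\in[m]\}$. It determines the product, since
$$\mathbf A^{\intercal}\mathbf B=\sum_{r\in[m]}\mathbf a_r^{\intercal}\mathbf b_r .$$

**Definition 1 (Vanishing-error sum rate).** The encoders separately map $n$ i.i.d. copies of $\mathbf A$ and $\mathbf B$ to messages of $nR_1$ and $nR_2$ bits. The pair $(R_1,R_2)$ is achievable if the receiver can recover all $n$ products with probability tending to one. The infimum of $R_1+R_2$ is $R^{\Sigma}$. The corresponding quantity for recovering all $n$ joint types is $R_T^{\Sigma}\ge R^{\Sigma}$.

This is the criterion of [1]. We also consider a stricter one.

**Definition 2 (Zero-error code).** A zero-error code for a nonempty set $E\subseteq\mathbb F_q^l$ separately encodes one pair of matrices into message sets of sizes $2^{L_1}$ and $2^{L_2}$. The receiver must output $\mathbf A^{\intercal}\mathbf B$ whenever $\mathbf y_r\in E$ for every $r$. The minimum of $L_1+L_2$ is $L^{\Sigma}(E)$.

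For any source, let
$$\mu(\mathbf y)=\frac1m\sum_{r\in[m]}\mathbb P(\mathbf y_r=\mathbf y)$$
be the law of a randomly chosen row difference. A source is *additive* if $\mathbf A$ is uniform and $\mathbf Y$ is independent of $\mathbf A$, with i.i.d. rows. Its Slepian–Wolf sum rate is
$$R^{\Sigma}_{\rm SW}=ml\log q+mH(\mu).\tag{1}$$
The elementwise DSBS($p$) model is the additive source with $q=2$ and i.i.d. Bernoulli($p$) entries in $\mathbf Y$. Our aim is to remove the term $ml\log q$ from (1).

We use the following known fact.

**Lemma 1 (Slepian–Wolf and Körner–Marton coding [2], [8], [3, Lemma 5]).** Let $S_1=s_1(\mathbf A)$ and $S_2=s_2(\mathbf B)$. Let $Z=g_1(\mathbf A)+g_2(\mathbf B)$, where $g_1,g_2$ take values in a finite field. Then $(S_1,S_2,Z)$ can be recovered with vanishing block error at any sum rate above $H(S_1,S_2)+2H(Z)$.

In particular, $Z$ may take values in $\mathbb F_3^d$, the additive group of $\mathbb F_{3^d}$.

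## III. Achievability

### A. Heap Codes for Distributed Matrix Multiplication: Bounded Differences

**Theorem 1 (Distributed computation with heap codes).** Let $E\subseteq\mathbb F_q^l$ be nonempty, and let $\Delta\ge|E-E|$ be a real number.

(a) There is a zero-error code for $E$ that recovers the joint type and satisfies
$$L_1,L_2\le m\log(e\Delta)+\frac Q\Delta\log e.\tag{2}$$

(b) For every source whose row differences all lie in $E$ with probability one,
$$R^{\Sigma}\le R_T^{\Sigma}\le m\big(H(\mu)+\log(2e\Delta)\big)+\frac Q{2\Delta}\log e.\tag{3}$$

If $m\ge Q/\Delta$, the bound (2) is at most $m(\log\Delta+3)$, and the bound (3) is at most $m(H(\mu)+\log\Delta+4)$.

*Proof.* **Outline of the proof.** We define the heap of a word, show that two heaps can be paired greedily (Lemma 2), and count heaps (Lemma 3).

**Encoding:** Let $\mathcal X$ be a finite alphabet with a reflexive and symmetric relation $\sim$. For a word $x=(x_1,\dots,x_k)$, define heights recursively by
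$$\eta_r=1+\max\{\eta_s:\ s<r,\ x_s\sim x_r\},\qquad\max\emptyset=0.$$
The pair $(x_r,\eta_r)$ is the *piece* with index $r$. The *heap* of $x$ is the set of its pieces, with the indices erased. By construction,
$$\text{if }x_r\sim x_s\text{ and }r\ne s,\text{ then }\quad r<s\iff\eta_r<\eta_s.\tag{4}$$
Equal letters are related, so the $k$ pieces are distinct.

The height $\eta_r$ is the greatest length of an increasing sequence of indices that ends at $r$ and has consecutive letters related. Hence a rearrangement of $x$ that preserves the order of every two related letters has the same heap.

Now take $\mathcal X=\mathbb F_q^l$, and let
$$\mathbf x\sim\mathbf x'\iff\mathbf x-\mathbf x'\in E-E.\tag{5}$$
Each encoder regards its rows as a word and sends the heap of that word.

**Decoding:** The next lemma allows some rows to have been deleted, which we will need for Theorem 2.

**Lemma 2 (Pairing two heaps).** Form the heaps of $(\mathbf a_1,\dots,\mathbf a_k)$ and $(\mathbf b_1,\dots,\mathbf b_k)$ under (5). Let $P\subseteq[k]$ be such that $\mathbf y_r\in E$ for all $r\in P$. In each heap, keep only the pieces with indices in $P$. These two sets of pieces determine the multiset $\{(\mathbf a_r,\mathbf b_r):r\in P\}$.

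*Proof of Lemma 2.* Call a piece *exposed* if no remaining piece of its heap has a related letter and a smaller height. This can be checked without knowing the indices. The receiver looks for an exposed piece with letter $\mathbf a$ in the first heap, and an exposed piece with letter $\mathbf b$ in the second, such that $\mathbf b-\mathbf a\in E$. If $P\neq\emptyset$, such a pair exists: by (4), the two pieces with index $\min P$ qualify.

We claim that the pieces in any such pair have the same index. Let their indices be $r$ and $s$, so that $r,s\in P$ and $\mathbf b_s-\mathbf a_r\in E$.

- If $r<s$, then $\mathbf b_s-\mathbf b_r=(\mathbf b_s-\mathbf a_r)-\mathbf y_r\in E-E$. By (4), the piece of $\mathbf b_s$ is not exposed.
- If $s<r$, then $\mathbf a_s-\mathbf a_r=(\mathbf b_s-\mathbf a_r)-\mathbf y_s\in E-E$. By (4), the piece of $\mathbf a_r$ is not exposed.

Thus $r=s$. The receiver outputs the pair, deletes both pieces, and repeats with $P\setminus\{r\}$. ∎

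Taking $P=[m]$ recovers $T$, and hence the product.

**Rate:** For weights $z:\mathcal X\to[0,\infty)$, write $z(S)=\sum_{x\in S}z(x)$. The *weight of a heap* is the product of the weights of the letters of its pieces. Let $N(S)$ be the set of letters related to at least one member of $S$.

**Lemma 3 (Counting heaps; cf. [13]).** If $z(N(\{x\}))\le1/e$ for every $x$, then the total weight of all heaps is at most $e^{\,e\,z(\mathcal X)}$.

*Proof of Lemma 3.* A heap is determined by its layers $I_1,I_2,\dots$, where $I_j$ is the set of letters at height $j$. The layers satisfy $I_{j+1}\subseteq N(I_j)$. Let $F_d(S)$ be the total weight of all sequences of $d$ possibly empty sets with this property and with $I_1\subseteq S$.

We show by induction that $F_d(S)\le e^{\,e\,z(S)}$, starting from $F_0(S)=1$. Since $z(N(I))\le|I|/e$,
$$F_{d+1}(S)=\sum_{I\subseteq S}F_d(N(I))\prod_{x\in I}z(x)\le\sum_{I\subseteq S}e^{|I|}\prod_{x\in I}z(x)=\prod_{x\in S}\big(1+e\,z(x)\big)\le e^{\,e\,z(S)}.$$
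Take $S=\mathcal X$ and let $d\to\infty$. ∎

For part (a), each letter is related to $|E-E|\le\Delta$ letters, so Lemma 3 applies with $z\equiv1/(e\Delta)$. The number of heaps with $m$ pieces is therefore at most $(e\Delta)^me^{Q/\Delta}$. This proves (2).

For part (b), we bound the joint entropy of the two heaps. Consider the alphabet $\{(\mathbf a,\mathbf b):\mathbf b-\mathbf a\in E\}$. Declare two pairs related if their first components, or their second components, are related under (5). Let $\mathcal J$ be the heap of the word $((\mathbf a_r,\mathbf b_r))_{r\in[m]}$.

Listing the pieces of $\mathcal J$ by nondecreasing height rearranges this word and preserves the order of every two related pairs. Hence $\mathcal J$ determines both encoders' heaps.

Assign the weights
$$z(\mathbf a,\mathbf b)=\frac{\mu(\mathbf b-\mathbf a)}{2e\Delta}.$$
The pairs with a given first component have total weight $1/(2e\Delta)$, and so do those with a given second component. Every neighborhood thus has weight at most $1/e$, and the alphabet has weight $Q/(2e\Delta)$. By Lemma 3, the heap weights divided by $e^{Q/(2\Delta)}$ sum to at most one. Gibbs' inequality gives
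$$H(\mathcal J)\le\frac Q{2\Delta}\log e+\sum_{r\in[m]}\mathbb E\log\frac{2e\Delta}{\mu(\mathbf y_r)}=\frac Q{2\Delta}\log e+m\log(2e\Delta)+mH(\mu).$$
Lemma 1, with $S_1,S_2$ the two heaps and $Z=0$, proves (3). The last assertion follows from $2\log e<3$ and $1+\frac32\log e<4$. ∎

**Example 1 (What a heap retains).** Let $l=1$, $q=101$ and $E=\{-1,0,1\}$. Take $\mathbf A=(5,40,6)^{\intercal}$ and $\mathbf B=(6,41,5)^{\intercal}$. The two multisets of rows do not determine the product, because $\mathbf B=(5,41,6)^{\intercal}$ is also admissible and gives a different value. The heaps are
$$\{(5,1),(40,1),(6,2)\}\quad\text{and}\quad\{(6,1),(41,1),(5,2)\}.$$
The receiver extracts $(5,6)$ and $(40,41)$, and then $(6,5)$. It never learns the position of the pair $(40,41)$.

**Example 2 (At most one disagreement per row).** Consider the binary additive source whose row differences are uniform on the $l+1$ vectors of weight at most one. Here $|E-E|=1+l+\binom l2$. For $m\ge2^l/|E-E|$, Theorem 1 gives $R^{\Sigma}\le m(3\log l+O(1))$, whereas $R^{\Sigma}_{\rm SW}>ml$.

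### B. Heap Codes for Distributed Matrix Multiplication: Sparse Differences

Under the DSBS model every row difference has positive probability, so Theorem 1 alone gives no gain. We add a device that reveals data wherever the matrices disagree.

For an element $x$ of a finite set, let $\delta_x$ be its indicator vector over $\mathbb F_3$. The difference $\delta_{x'}-\delta_x$ is zero if $x=x'$, and otherwise determines the ordered pair $(x,x')$. Applying this to whole rows gives an elementary bound that suffices for narrow matrices.

**Proposition 1 (Narrow matrices).** If $\mathbb E\,\mathrm{wt}(\mathbf Y)\le pml$ with $p\le1/2$, then
$$R^{\Sigma}\le2ml\big(h(p)+(l+1)p\log q\big)+l^2\log q.$$

*Proof.* Subadditivity of entropy and concavity of $h$ give
$$H(\mathbf Y)\le ml\big(h(p)+p\log q\big).\tag{6}$$
Let $Z=(\delta_{\mathbf b_r}-\delta_{\mathbf a_r})_{r\in[m]}$. Knowing $Z$ is equivalent to knowing $\mathbf Y$ and the rows $\mathbf a_r$ with $\mathbf y_r\ne0$. The expected number of these rows is at most $pml$, so $H(Z)\le H(\mathbf Y)+pml^2\log q$. Apply Lemma 1 with $S_1=\mathbf A^{\intercal}\mathbf A$ and $S_2$ constant, and use
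$$\mathbf A^{\intercal}\mathbf B=\mathbf A^{\intercal}\mathbf A+\sum_{r:\,\mathbf y_r\ne0}\mathbf a_r^{\intercal}\mathbf y_r.\qquad\blacksquare$$

Once $lp$ is large, almost every row of a DSBS pair contains a disagreement, and this scheme reveals almost everything. The next theorem removes the dependence of the leading per-entry cost on $l$.

**Theorem 2 (Distributed computation for arbitrary sources with sparse differences).** Let $0<p\le1/16$ and $m\ge q^l$. For every source with $\mathbb E\,\mathrm{wt}(\mathbf B-\mathbf A)\le pml$,
$$R^{\Sigma}\le\Big(17\,ml\sqrt p\,\log\frac1p+2l^2\Big)\log q.\tag{7}$$

*Proof.* **Outline of the proof.** Heaps pair the rows with at most $\sqrt p\,l$ disagreements. In addition, each disagreement reveals some other entries of its row, chosen by a graph. A row with more disagreements reveals enough of itself to be recovered and removed from both heaps. Decoding succeeds for every input, and the distribution is used only to bound the rate.

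Put $\lambda=\log(1/p)\ge4$ and $\varepsilon=\sqrt p\,\lambda\log q$. From $h(x)\le x\log(e/x)$ and $\sqrt p\le1/4$, we have
$$h(p)\le0.35\,\varepsilon,\qquad h(2\sqrt p)\le1.23\,\varepsilon,\qquad\sqrt p\log q\le\frac\varepsilon4,\qquad p\log q\le\frac\varepsilon{16}.\tag{8}$$
If $l\le p^{-1/2}$, then (7) follows from Proposition 1 and (8). So assume $l>p^{-1/2}$.

Let $w=\lfloor\sqrt p\,l\rfloor$, and let $E$ be the Hamming ball of radius $w$ about zero. Call row $r$ *heavy* if $\mathbf y_r\notin E$. Put $\Delta=|E-E|$. Since $E-E$ is the ball of radius $2w\le l/2$,
$$\log\Delta\le l\big(h(2\sqrt p)+2\sqrt p\log q\big)\le1.73\,l\varepsilon.\tag{9}$$

Let $p_j=\frac1m\sum_r\mathbb P(y_{rj}\ne0)$, so that $\sum_jp_j\le pl$.

**Lemma 4 (A graph on the columns).** There is a graph $\Gamma$ on $[l]$ such that

(i) any two disjoint sets of $w+1$ vertices are joined by an edge, and

(ii) $\sum_jp_j\deg(j)\le3.6\,l\sqrt p\,\lambda$.

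*Proof of Lemma 4.* Let $u=w+1$, so $1\le l/u\le p^{-1/2}$. Include each edge independently with probability $\pi=\min\{1,3\ln(el/u)/u\}$. If $\pi=1$, then (i) holds. Otherwise, (i) fails with probability at most
$$\binom lu^2e^{-\pi u^2}\le(el/u)^{-u}\le1/e.$$
By Markov's inequality, $\sum_jp_j\deg(j)\le2\pi l\cdot pl$ with probability at least $1/2$. Some graph therefore satisfies both this bound and (i). Finally,
$$\pi l\le3p^{-1/2}\ln(e\,p^{-1/2})\le1.8\,p^{-1/2}\lambda,$$
which gives (ii). ∎

**Encoding:** We first apply the standard random shift for matrix multiplication [19]. Let $\mathbf U$ be a uniform matrix, independent of the sources and known to all three nodes. It will be fixed at the end. Set $\mathbf A'=\mathbf A+\mathbf U$ and $\mathbf B'=\mathbf B+\mathbf U$. Each is uniform, their difference is still $\mathbf Y$, and
$$\mathbf A^{\intercal}\mathbf B=\mathbf A'^{\intercal}\mathbf B'-\mathbf A^{\intercal}\mathbf U-\mathbf U^{\intercal}\mathbf B-\mathbf U^{\intercal}\mathbf U.\tag{10}$$

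Split $[m]$ into $\lceil m/Q\rceil\le2m/Q$ intervals, each of length at most $Q$. The *occurrence number* of a row is one plus the number of earlier rows of its interval that are equal to it. By greedy coloring, choose $\chi:\mathbb F_q^l\to[\Delta]$ that gives different colors to distinct rows related under (5). Define the following variables.

- $S_1$ consists of the heap of $\mathbf A'$ on each interval, the occurrence number and color of each row of $\mathbf A'$ in index order, and $\mathbf A^{\intercal}\mathbf U$.
- $S_2$ consists of the heap of $\mathbf B'$ on each interval, the occurrence number of each row of $\mathbf B'$ in index order, and $\mathbf U^{\intercal}\mathbf B$.
- $Z$ lists the following vectors for every row $r$, every column $j$, and every edge $\{j,k\}$ of $\Gamma$:
$$\delta_{b'_{rj}}-\delta_{a'_{rj}},\qquad\delta_{(b'_{rj},b'_{rk})}-\delta_{(a'_{rj},a'_{rk})}.$$

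For each fixed $\mathbf U$, these have the form required by Lemma 1.

**Decoding:** Let $V_r$ consist of the support of $\mathbf y_r$ and all its neighbors in $\Gamma$. Knowing $Z$ is equivalent to knowing $\mathbf Y$ and all entries $a'_{rj}$ with $j\in V_r$. In particular, the receiver knows which rows are heavy.

Suppose row $r$ is heavy. The support of $\mathbf y_r$ has at least $w+1$ vertices and sends no edge to $[l]\setminus V_r$. By Lemma 4(i), at most $w$ entries of $\mathbf a'_r$ are unknown. Any two distinct completions are related under (5), so they have different colors. Thus $\chi(\mathbf a'_r)$ determines $\mathbf a'_r$, and then $\mathbf b'_r=\mathbf a'_r+\mathbf y_r$.

The receiver can now locate the two pieces of row $r$. If $\mathbf a'_r$ has occurrence number $o$, then by (4) its piece is the $o$-th lowest piece with that letter in its interval's heap. The same holds for $\mathbf b'_r$.

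After deleting the pieces of all heavy rows, the receiver applies Lemma 2 in each interval. This yields the joint type of $(\mathbf A',\mathbf B')$, and (10) yields $\mathbf A^{\intercal}\mathbf B$. The procedure is correct for every $\mathbf A$, $\mathbf B$ and $\mathbf U$.

**Rate:** By the count that proved (2), all the heaps of one encoder together have entropy at most
$$m\log(e\Delta)+\frac{2m}Q\cdot\frac Q\Delta\log e\le m(\log\Delta+3\log e).$$
The rows of $\mathbf A'$ are i.i.d. uniform, as are those of $\mathbf B'$. Each occurrence number $o$ therefore has mean at most 2. Gibbs' inequality against the distribution $2^{-o}$ shows that its entropy is at most 2. The colors cost at most $m\log\Delta$ bits. Hence
$$H(S_1,S_2)\le m(3\log\Delta+13)+2l^2\log q\le8.5\,ml\varepsilon+2l^2\log q,$$
where we used (9) and $1<l\sqrt p\le l\varepsilon/4$.

Next, $\mathbb E\sum_r|V_r|\le m\sum_jp_j(1+\deg(j))$. By (6), (8) and Lemma 4(ii),
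$$H(Z)\le H(\mathbf Y)+\log q\cdot\mathbb E\sum_r|V_r|\le ml\big(h(p)+2p\log q+3.6\,\varepsilon\big)\le4.1\,ml\varepsilon.$$

Thus $H(S_1,S_2)+2H(Z)\le17\,ml\varepsilon+2l^2\log q$. Conditioning on $\mathbf U$ does not increase this quantity, so some fixed value of $\mathbf U$ satisfies the same bound. Lemma 1, applied with that value, completes the proof. ∎

We have not optimized the constant 17. As written, the leading term of (7) is below one symbol per entry when $p\le10^{-5}$. For the DSBS model, the height can also be traded against the rate.

**Corollary 1 (Elementwise DSBS model).** For the elementwise DSBS($p$) model with $0<p\le1/16$, any $l$, and $m\ge4$,
$$\frac{R^{\Sigma}}{ml}\le68\max\Big\{1,\frac l{\log m}\Big\}\sqrt p\,\log\frac1p+\frac{4l}m.\tag{11}$$
The gain $R^{\Sigma}_{\rm SW}/R^{\Sigma}$ therefore tends to infinity along any sequence of parameters with $p\to0$, $m/l\to\infty$, and $l\sqrt p\log(1/p)=o(\log m)$.

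*Proof.* If $m\ge2^l$, apply Theorem 2. Otherwise, let $g=\lfloor(\log m)/2\rfloor\ge(\log m)/4$, and split the columns into $\nu=\lceil l/g\rceil\ge 3$ groups of size at most $g$.

Apply Theorem 2 to the union of each pair of groups, whose width is at most $2g\le\log m$. Every entry of $\mathbf A^{\intercal}\mathbf B$ appears in one of the resulting products. The widths sum to $(\nu-1)l\le l^2/g\le4l^2/\log m$, and their squares sum to at most $2g(\nu-1)l\le2l^2$. Adding the rates gives (11). The last assertion follows from $R^{\Sigma}_{\rm SW}\ge ml$. ∎

## IV. Converses

The Han–Kobayashi converse used in [1] assumes full support, which fails for bounded differences. We replace it by a bound that loses at most one bit per row at each encoder. The converses below apply to arbitrary encoders.

**Theorem 3 (Converse for additive sources).** Consider an additive source for which the support $E$ of $\mu$ is symmetric. Every achievable pair satisfies
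$$R_1,R_2\ge m\big(H(\mu)-1\big).$$
If $q$ is even, then $R_1,R_2\ge mH(\mu)$ for every additive source.

*Proof.* Give $\mathbf B$ to the receiver. In the characteristic graph, $\mathbf A$ and $\tilde{\mathbf A}$ are adjacent if some $\mathbf B$ has positive joint probability with each of them and $\mathbf A^{\intercal}\mathbf B\ne\tilde{\mathbf A}^{\intercal}\mathbf B$. By the Orlitsky–Roche theorem [5],
$$R_1\ge\min I(W;\mathbf A\mid\mathbf B).$$
The minimum is over random independent sets $W$ of this graph such that $\mathbf A\in W$ and $W-\mathbf A-\mathbf B$ is a Markov chain. Since $H(\mathbf A\mid\mathbf B)=mH(\mu)$, it remains to bound $H(\mathbf A\mid W,\mathbf B)$.

Write $E=\mathbf c-E$, and fix $W$ and $\mathbf B$. Call $\mathbf A\in W$ a *candidate* if every row of $\mathbf B-\mathbf A$ lies in $E$. Suppose two candidates $\mathbf A,\tilde{\mathbf A}$ differ in row $r$. Put $\mathbf y=\mathbf b_r-\mathbf a_r$ and $\tilde{\mathbf y}=\mathbf b_r-\tilde{\mathbf a}_r$.

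Form $\tilde{\mathbf B}$ by adding $\mathbf c-\mathbf y-\tilde{\mathbf y}$ to row $r$ of $\mathbf B$. The two differences in that row become $\mathbf c-\tilde{\mathbf y}$ and $\mathbf c-\mathbf y$, which both lie in $E$. Hence each of $\mathbf B,\tilde{\mathbf B}$ has positive joint probability with each candidate. Since $W$ is independent, $(\mathbf A-\tilde{\mathbf A})^{\intercal}$ annihilates both $\mathbf B$ and $\tilde{\mathbf B}$. Subtracting gives
$$(\mathbf a_r-\tilde{\mathbf a}_r)^{\intercal}(\mathbf c-\mathbf y-\tilde{\mathbf y})=\mathbf 0.$$
An outer product of nonzero vectors is nonzero, so $\mathbf y+\tilde{\mathbf y}=\mathbf c$.

Each row therefore takes at most two values among the candidates, and $H(\mathbf A\mid W,\mathbf B)\le m$. If $q$ is even, take $\mathbf c=0$. Then $\mathbf y+\tilde{\mathbf y}=\mathbf c$ contradicts $\mathbf y\ne\tilde{\mathbf y}$, so the candidate is unique.

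The bound on $R_2$ follows by exchanging the matrices, since $(\mathbf B,\mathbf A)$ is additive with support $-E$. ∎

In particular, we recover the bound $R^{\Sigma}\ge2mlh(p)$ of [1] for the DSBS model. Zero error can force a larger cost.

**Theorem 4 (Zero-error converse for Hamming balls).** If $E$ is the Hamming ball of radius $w$ about zero, with $1\le w\le l/2$, then every zero-error code satisfies $L_1,L_2\ge2wm\log q$.

*Proof.* Let $\mathbf A\ne\tilde{\mathbf A}$ vanish outside the first $2w$ columns. Their $r$-th rows differ in $d_r\le2w$ places. Changing $\lfloor d_r/2\rfloor$ of these entries of $\mathbf a_r$ to those of $\tilde{\mathbf a}_r$ gives a row within distance $w$ of both.

When $d_r\ge1$, there are at least two rows within distance $w$ of both. For $d_r=1$, take $\mathbf a_r$ and $\tilde{\mathbf a}_r$. For $d_r\ge2$, vary the choice of entries.

Hence there are matrices $\mathbf B\ne\tilde{\mathbf B}$, each admissible with both $\mathbf A$ and $\tilde{\mathbf A}$, that differ only in one row $r$ with $d_r\ge1$. If $\mathbf A$ and $\tilde{\mathbf A}$ had the same message, then $(\mathbf A-\tilde{\mathbf A})^{\intercal}(\mathbf B-\tilde{\mathbf B})$ would vanish. But this matrix is an outer product of two nonzero vectors. All $q^{2wm}$ matrices of this form thus need distinct messages. The same argument applies to the second encoder. ∎

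**Corollary 2 (Optimality gaps for bounded differences).**

(a) For an additive source with $\mu$ uniform on a symmetric set $E$, and $m\ge q^l/|E-E|$,
$$2\log|E|-2\ \le\ \frac{R^{\Sigma}}m\ \le\ 2\log|E|+\log\frac{|E-E|}{|E|}+4\ \le\ 3\log|E|+4.$$

(b) Let $q$ be prime, and consider an additive source whose differences $y_{rj}$ are i.i.d. uniform on $\{0,\dots,K-1\}$, with $K\le q$. If $m\ge(q/(2K))^l$, then
$$2\log K-\frac2l\ \le\ \frac{R^{\Sigma}}{ml}\ \le\ 2\log K+1+\frac4l.$$

(c) For the Hamming ball $E$ of Theorem 4, and $m\ge q^{l-2w}$,
$$1\ \le\ \frac{L^{\Sigma}(E)}{4wm\log q}\ \le\ 1+\frac{\log(el/(2w))+3/2}{\log q}.$$
The ratio tends to one as $q\to\infty$ with $l/w$ bounded.

*Proof.* The lower bounds follow from Theorems 3 and 4. The upper bounds follow from Theorem 1.

For (a), take $\Delta=|E-E|\le|E|^2$. For (b), the set $E=\{0,\dots,K-1\}^l$ is symmetric with $\mathbf c=(K-1,\dots,K-1)$, and we take $\Delta=(2K)^l$. For (c), take $\Delta=\binom l{2w}q^{2w}$ and use $\log\binom l{2w}\le2w\log(el/(2w))$. ∎

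The rate bounds in (a) and (b) do not involve $q$, whereas Slepian–Wolf coding spends at least $\log q$ bits per entry.

**Corollary 3 (Optimality gap for binary square matrix products).** For the elementwise DSBS($p$) model with $0<p\le1/16$, any $l$, and $m\ge\max\{2^l,l/\sqrt p\}$,
$$1\le\frac{R^{\Sigma}}{2mlh(p)}\le\frac9{\sqrt p}.$$

*Proof.* The lower bound is Theorem 3. Dividing (7) by $2mlh(p)\ge2mlp\log(1/p)$ bounds the ratio by $8.5/\sqrt p+l/(4mp)\le9/\sqrt p$. ∎

Finally, the height requirement of Theorem 1 cannot be substantially relaxed by any code that recovers the joint type.

**Proposition 2 (Optimality for the joint type).** Consider an additive source for which $\mu$ has support $E$, and let $m\le q^l/|E-E|$. Then
$$0\ \le\ \frac{R_T^{\Sigma}}m-\big(l\log q+H(\mu)-\log m\big)\ \le\ 4.$$
The lower bound holds for every $m$.

*Proof.* A joint type is shared by at most $m!$ pairs of matrices. Hence
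$$R_T^{\Sigma}\ge H(T)\ge H(\mathbf A,\mathbf B)-m\log m,$$
and (1) gives the lower bound. For the upper bound, apply Theorem 1(b) with $\Delta=Q/m$. ∎

## V. Conclusions

For matrices whose height is exponential in their width, distributed multiplication can cost far less than describing either factor. Heap codes achieve this by discarding the order of all rows that cannot be confused. At such heights, they are within a factor of $3/2$ of optimal for uniform additive noise on a symmetric set, up to a constant number of bits per row. They are also first-order optimal among zero-error codes for Hamming balls over large fields. Together with a repair step for heavy rows, they give unbounded gains for the elementwise DSBS model at every width. Since Theorem 1 recovers the joint type, it applies equally to any function that is invariant under a common permutation of the rows.

For the DSBS model, the per-entry sum rate for very tall matrices, in the worst case over $l$, lies between $2h(p)$ and $O(\sqrt p\log(1/p))$. Its true order remains open. It is also open whether such gains, uniformly in $l$, are possible when $m$ is polynomial in $l$. By Proposition 2, a code achieving them would have to compute the product without recovering the joint type.
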